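# Quadratic Width Suffices for Fast Convergence of Natural Gradient Descent, and the Exponent Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Martens and Grosse proved that natural gradient descent with a constant step size converges linearly on a randomly initialized two-layer ReLU network of width $\Omega(n^4/\lambda_0^4)$. Here $n$ is the number of samples and $\lambda_0$ is the smallest eigenvalue of the limiting Gram matrix. We reduce the width to $\Omega(n^2\log n/\lambda_0^4)$ for the same algorithm, initialization and data, and we make the dependence on the failure probability logarithmic. We also show that the exponent $2$ is optimal for this guarantee. At width $n^{2-\epsilon}$, there are datasets with bounded labels and $\lambda_0\ge n^{-\epsilon}$ on which the first step makes almost no progress, for every step size in $(0,1]$. The upper bound rests on a new spectral-norm estimate for the perturbation of the Jacobian, which gives the same width for gradient descent.

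## 1 Introduction

Natural gradient descent (NGD) preconditions the gradient by the Fisher matrix. For the squared loss it coincides with the Gauss–Newton method. Its appeal for wide networks is that each step removes a fixed fraction of the error, however badly conditioned the problem is. Zhang, Martens and Grosse [2019, Theorem 3] made this precise for two-layer ReLU networks with initial weights of variance $\nu^2$. They showed that the squared error after $k$ steps of size $\eta$ is at most $(1-\eta)^k$ times its initial value, with probability $1-\delta$, provided that the width is

$$m=\Omega\left(\frac{n^4}{\nu^2\lambda_0^4\delta^3}\right).$$

How much of this width is needed? The Jacobian is already well conditioned at initialization when $m$ is of order $n\log n/\lambda_0$. The remaining powers of $n$ pay for the changes of activation pattern during training. To our knowledge, every later bound below $n^4$ restricts the data, changes the initialization or the loss, or trains the output layer.

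We determine the correct exponent of $n$ in the original setting. Our contributions are the following.

- We prove the same convergence rate at width $\Omega\big(n^2\log(2n)\log(2/\delta)/(\nu^2\lambda_0^4)\big)$, for bounded labels and $\nu\le1$ (Theorem 2). The bound does not involve the input dimension. At this width, NGD with unit step reaches zero loss after finitely many iterations.
- We prove that no width of the form $n^{c}\,\mathrm{poly}(1/\lambda_0)$ with $c<2$ gives this rate, for any constant step size (Theorem 3).
- We obtain the same quadratic width for gradient descent on arbitrary data (Corollary 1).

## 2 Related Works

The closest work is Zhang et al. [2019], whose setting and two sufficient conditions we adopt. Cai et al. [2019] proved quadratic convergence of the Gauss–Newton method for smooth activations, at width $\Omega(\max\{n^4/\lambda_0^4,\ n^2d\log(n/\delta)/\lambda_0^2\})$. Van den Brand et al. [2021] showed that a fast approximate Gauss–Newton step halves the error of a ReLU network at that same width. Xu et al. [2024] treated physics-informed networks with smoother activations.

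For gradient descent on the same model, Du et al. [2019] required width $n^6/(\lambda_0^4\delta^3)$. Song and Yang [2019] lowered this to $n^4\log^3(n/\delta)/\lambda_0^4$. They reached $n^2$ under additional assumptions, which include inner products of order $n^{-1/2}$ between inputs. Oymak and Soltanolkotabi [2020] obtained a width of order $n\|X\|^6/\lambda_0^4$, where $X$ is the data matrix. This is smaller than ours when $\|X\|^2\ll n^{1/3}$, but it is quartic in the worst case.

Other results change the setting. Munteanu et al. [2022] reached quadratic width by pairing neurons so that the initial output vanishes. Pairing allows the initial weights to be scaled up without increasing the initial error, which is impossible with independent weights. Nguyen [2021] obtained smaller widths by using the training of the output layer.

Our proofs borrow from several sources. The upper bound splits the indicator of a slab into low and high frequencies, in the spirit of the high–low method of incidence geometry [Guth et al., 2019]. The lower bound uses the classical inversion of the cosine transform [Goodey and Weil, 1992; Rubin, 1998]. Related spherical transforms were applied to ReLU networks by Bach [2017] and Karhadkar et al. [2024]. Finite termination of Newton-type methods is known for square problems with piecewise linear structure [Fischer and Kanzow, 1996]. We give a short argument for the underdetermined case.

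## 3 Convergence Analysis of Natural Gradient Descent

Let $u(\theta)\in\mathbb R^n$ be the vector of predictions on the training set, $y$ the vector of labels, and $e=y-u$ the residual. Norms are Euclidean for vectors and spectral for matrices.

We assume that $u$ is continuous and *piecewise affine*. This means that each $\theta$ is assigned one of finitely many affine maps, which agrees with $u$ at $\theta$. The Jacobian $J(\theta)$ is the linear part of that map. With $G=JJ^\top$, the NGD update is

$$\theta(k+1)=\theta(k)+\eta\,J(k)^\top G(k)^{-1}e(k).\tag{1}$$

The following two conditions are due to Zhang et al. [2019].

**Condition 1 (Full row rank).** $\sigma_0:=\sqrt{\lambda_{\min}(G(0))}>0$.

**Condition 2 (Stable Jacobian).** For some $0\le\gamma<1/2$, we have $\|J(\theta)-J(0)\|\le\gamma\sigma_0/3$ whenever $\|\theta-\theta(0)\|\le3\|e(0)\|/\sigma_0$.

**Theorem 1.** *Under Conditions 1 and 2, for every $\eta\in(0,1]$ and $k\ge0$,*

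$$\|e(k+1)\|\le(1-\eta+\eta\gamma)\,\|e(k)\|.\tag{2}$$

*In particular, $\|e(k)\|^2\le(1-\eta)^k\|e(0)\|^2$ if $\eta\le1-2\gamma$. If $\eta=1$, then $e(k)=0$ for some finite $k$.*

**Proof sketch.** Inequality (2) follows the argument of Zhang et al.: the linearization error is small, and the steps are short enough to stay in the ball. For termination, all late iterates use affine pieces that fit the labels at the limit point. Comparing two consecutive pieces gives $\|e(k)\|\le2\gamma\|e(k)\|$. The full proof is in Appendix A.

The main task is therefore to find the width at which Condition 2 holds.

## 4 Optimizing Overparameterized Neural Networks

### 4.1 Notation

We write $\phi(z)=\max(z,0)$, and $\mathbb I\{\cdot\}$ for an indicator. Scalar functions act on vectors entrywise. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$. Outside Appendix C, the letters $C,C_0,C_1$ denote absolute constants, and $C$ may change from line to line.

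### 4.2 Problem Setup

The predictions of the network are

$$u_i(w)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\phi(w_r^\top x_i),\qquad w=(w_1,\dots,w_m)\in\mathbb R^{md}.$$

The weights $w_r(0)\sim\mathcal N(0,\nu^2I)$ and the uniform signs $a_r\in\{\pm1\}$ are independent. Only $w$ is trained. Block $r$ of row $i$ of the Jacobian is $m^{-1/2}a_r\mathbb I\{w_r^\top x_i\ge0\}x_i^\top$. Thus $u(w)=J(w)w$, and the model is piecewise affine.

**Assumption 1.** The inputs are unit vectors, and no two are parallel.

**Definition 1 (Limiting Gram matrix).** Let $G^\infty=\mathbb E\,G(0)$, so that

$$G^\infty_{ij}=x_i^\top x_j\,\frac{\pi-\arccos(x_i^\top x_j)}{2\pi},$$

and let $\lambda_0=\lambda_{\min}(G^\infty)$.

Assumption 1 implies $\lambda_0>0$ [Du et al., 2019]. The diagonal entries equal $1/2$, so $\lambda_0\le1/2$.

### 4.3 Exact Natural Gradient Descent

Our main result is the following.

**Theorem 2 (Quadratic width suffices).** *Let Assumption 1 hold, let $\nu>0$ and $\delta\in(0,1)$, and put*

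$$m_0=\frac{n\log(2n)}{\lambda_0^4}\left(\frac{\|y\|^2}{\nu^2}+n\log\frac2\delta\right).$$

*If $m\ge C_0m_0$, then with probability at least $1-\delta$, Conditions 1 and 2 hold with*

$$\sigma_0^2\ge\frac{\lambda_0}2,\qquad\gamma=\frac14\left(\frac{C_0m_0}{m}\right)^{1/6}.$$

*On this event, NGD satisfies (2) for every $\eta\in(0,1]$. For $\eta\le1-2\gamma$ it satisfies*

$$\|u(k)-y\|^2\le(1-\eta)^k\,\|u(0)-y\|^2\qquad(k=0,1,2,\dots),\tag{3}$$

*and for $\eta=1$ it reaches zero loss after finitely many steps.*

For $|y_i|=O(1)$ and $\nu\le1$, this replaces the factor $n^4/\delta^3$ in the width of Zhang et al. by $n^2\log(2n)\log(2/\delta)$. The gain comes from the next estimate.

**Lemma 1 (Jacobian perturbation).** *Fix $0<\tau\le\lambda_0/4$ and $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $w\in\mathbb R^{md}$,*

$$\|J(w)-J(0)\|^2\le C\left[\tau+\left(\frac1{\tau^2}+\frac{\log(2n)}{\lambda_0^2}\right)\frac{n\|w-w(0)\|^2}{\nu^2m}+\frac nm\log\frac n{\lambda_0}\log\frac n\delta\right].$$

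Take $\nu=1$ and a ball of radius $R$. Zhang et al. count the activations that change, which controls the Frobenius norm and gives a bound of order $n(R^2/m)^{1/3}$. Balancing the two terms involving $\tau$ in Lemma 1 gives $(nR^2/m)^{1/3}$ instead.

The idea is as follows. A neuron that moves by $t$ can change its activation only on inputs with $|w_r(0)^\top x_i|\le t$. We split the indicator of this event at a frequency of order $\sqrt{\log n}/\lambda_0$. The low-frequency part is bounded pointwise by a multiple of $t$, so its total effect is controlled by $\|w-w(0)\|$. The high-frequency parts for different inputs are almost uncorrelated, even if the inputs are strongly correlated.

### 4.4 Gradient Descent

Lemma 1 does not refer to an optimizer, so it applies to first-order training too.

**Corollary 1.** *On the event of Theorem 2, the iteration $w(k+1)=w(k)+\eta J(k)^\top e(k)$ with $0<\eta\le1/(2n)$ satisfies $\|e(k)\|^2\le(1-\eta\lambda_0/3)^k\|e(0)\|^2$ for all $k$.*

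The results of this section are proved in Appendix B.

## 5 Lower Bound on the Width

The exponent $2$ in Theorem 2 cannot be lowered, even at the cost of a higher power of $1/\lambda_0$.

**Theorem 3 (Subquadratic width does not suffice).** *For all $\epsilon,\zeta\in(0,1/2)$ there are $d$, $Y$ and $n_0$ with the following property. Let $n\ge n_0$, $n^{1+\epsilon}\le m\le n^{2-\epsilon}$ and $\nu=1$. There is a dataset of $n$ points in $\mathbb R^d$ satisfying Assumption 1, with $|y_i|\le Y$ and $\lambda_0\ge n^{-\epsilon}$, such that with probability at least $1-\zeta$ we have $\lambda_{\min}(G(0))\ge\lambda_0/2$ and*

$$\|u(1)-y\|\ge(1-\zeta)\,\|u(0)-y\|\qquad\text{for every }\eta\in(0,1].$$

To see the consequence, fix a step size $\eta\in(0,1]$ and exponents $c<2$ and $b\ge0$. Choose $\zeta<\eta/2$, and choose $\epsilon$ with $c+b\epsilon<2-\epsilon$. For large $n$, the width $m=\lfloor n^{2-\epsilon}\rfloor$ exceeds any fixed multiple of $n^c/\lambda_0^b$. Yet (3) fails at $k=1$ with probability at least $1-\zeta$. By Theorem 1, Condition 2 fails as well.

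The labels are chosen so that the minimum-norm solution of the linearized problem is carried by about $\sqrt m$ neurons lying in a narrow cone. NGD moves these neurons much farther than the width of the cone, and the progress predicted by the linearization does not occur. About $\sqrt m$ samples are enough to single out this solution, which is why the threshold is $m\approx n^2$. The proof is in Appendix C.

**Remark 1.** Theorem 3 concerns the guarantee (3), which applies from the first step on. It does not rule out that a narrower network converges after an initial delay, or that smaller widths suffice for particular data distributions. We make no claim about the optimal power of $\lambda_0$ or about the logarithm in Theorem 2.

## 6 Conclusion

On two-layer ReLU networks with independent Gaussian weights and arbitrary data, the linear convergence guarantee for NGD holds at a width quadratic in the sample size, up to a logarithm and powers of $1/\lambda_0$. No smaller exponent is possible. The upper bound holds on a whole ball around the initialization, so it can be used for other methods whose analysis rests on a stable Jacobian.

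## A Proof of Theorem 1

We first record a mean value formula. On a segment $[\theta,\theta']$, two affine maps either coincide or agree in at most one point. Remove the finitely many points of the second kind. By continuity, $u$ follows a single affine restriction on each remaining interval. Hence

$$u(\theta')-u(\theta)=\bar J\,(\theta'-\theta),\tag{4}$$

where $\bar J$ is a convex combination of Jacobians at points of the segment.

Let $\mathcal B$ be the ball in Condition 2. For $\theta,\theta'\in\mathcal B$,

$$\lambda_{\min}(G(\theta))^{1/2}\ge\tfrac56\sigma_0,\qquad\|J(\theta)-J(\theta')\|\le\tfrac23\gamma\sigma_0.\tag{5}$$

**Linear rate.** We show by induction that

$$\|\theta(k)-\theta(0)\|+\frac3{\sigma_0}\|e(k)\|\le\frac3{\sigma_0}\|e(0)\|.\tag{6}$$

If (6) holds at $k$, the next step has length at most $6\eta\|e(k)\|/(5\sigma_0)$, so $\theta(k+1)\in\mathcal B$. By (1), (4) and (5),

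$$\|e(k+1)-(1-\eta)e(k)\|\le\tfrac45\gamma\eta\,\|e(k)\|.$$

This proves (2). In particular $\|e(k)\|-\|e(k+1)\|\ge\eta\|e(k)\|/2$, so

$$\|\theta(k+1)-\theta(k)\|\le\frac3{\sigma_0}\big(\|e(k)\|-\|e(k+1)\|\big).\tag{7}$$

This gives (6) at $k+1$. For $\eta\le1-2\gamma$ we have $(1-\eta+\eta\gamma)^2\le1-2\eta(1-\gamma)+\eta^2\le1-\eta$.

**Termination.** Let $\eta=1$. By (2) and (7), the iterates converge to a point $\theta^*$ with $u(\theta^*)=y$ and $\|\theta(k)-\theta^*\|\le3\|e(k)\|/\sigma_0$.

Let $\ell_k$ be the affine map assigned to $\theta(k)$. Any map that occurs infinitely often takes the value $y$ at $\theta^*$. Therefore $\ell_{k-1}(\theta^*)=\ell_k(\theta^*)=y$ for all large $k$. The unit step gives $\ell_{k-1}(\theta(k))=y$, so $J(k-1)(\theta^*-\theta(k))=0$. It follows that

$$e(k)=J(k)(\theta^*-\theta(k))=\big(J(k)-J(k-1)\big)(\theta^*-\theta(k)).$$

By (5), $\|e(k)\|\le2\gamma\|e(k)\|$. Since $2\gamma<1$, we get $e(k)=0$. ∎

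## B Proofs for Section 4

Dividing $w$ and $y$ by $\nu$ leaves the Jacobians unchanged and divides the residuals by $\nu$. We therefore take $\nu=1$.

We use two consequences of the matrix Chernoff inequality [Tropp, 2015, Theorem 5.1.1]. If $S$ is a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $b$, then

$$\mathbb P\big[\lambda_{\min}(S)\le\tfrac12\lambda_{\min}(\mathbb ES)\big]\le n\,e^{-\lambda_{\min}(\mathbb ES)/(8b)},\tag{8}$$

$$\mathbb P\big[\|S\|>2\|\mathbb ES\|+b\log(n/\delta)\big]\le\delta.\tag{9}$$

### B.1 Proof of Theorem 2

The matrix $G(0)$ is a sum of $m$ independent positive semidefinite matrices of trace at most $n/m$. By (8), $\sigma_0^2\ge\lambda_0/2$ except with probability $ne^{-\lambda_0m/(8n)}\le\delta/3$.

Next we bound the initial residual. For a uniform sign $a$ and an independent standard normal $z$,

$$\mathbb Ee^{ta\phi(z)}=\mathbb E\cosh(t\phi(z))\le e^{t^2/2}.$$

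Thus each $u_i(0)$ is 1-subgaussian, and $\mathbb Ee^{u_i(0)^2/4}\le\sqrt2$. By convexity, $\mathbb Ee^{\|u(0)\|^2/(4n)}\le\sqrt2$. Hence $\|u(0)\|^2\le Cn\log(2/\delta)$ except with probability $\delta/3$.

Put $\kappa=m_0/m\le1$. On these two events, the radius $R=3\|e(0)\|/\sigma_0$ satisfies

$$\frac{nR^2}{m}\le\frac{C\kappa\lambda_0^3}{\log(2n)}.$$

Apply Lemma 1 with $\tau=\lambda_0\kappa^{1/3}/4$ and failure probability $\delta/3$. On the ball of radius $R$, its middle term is at most $C\lambda_0(\kappa^{1/3}+\kappa)$. Its last term is at most $C\lambda_0\kappa$, because $\log(n/\lambda_0)\le n/\lambda_0$ and $\log(3n/\delta)\le C\log(2n)\log(2/\delta)$. Therefore

$$\|J(w)-J(0)\|\le C_1\kappa^{1/6}\sigma_0\qquad\text{whenever }\|w-w(0)\|\le R.$$

If $C_0\ge(12C_1)^6$, this is Condition 2 with the stated $\gamma\le1/4$. Theorem 1 gives the remaining claims. ∎

### B.2 Proof of Lemma 1

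We need two lemmas, which are proved afterwards. Put $s_{ij}=\sqrt{1-(x_i^\top x_j)^2}$.

**Lemma 2 (Separation).** *For each $i$, at most two indices $j$, including $j=i$, satisfy $s_{ij}<\lambda_0/4$.*

**Lemma 3 (Frequency splitting).** *Let $K=4\sqrt{2\log(2n)}/\lambda_0$. For $0<t\le\lambda_0/4$ define*

$$\psi_t(z)=\mathbb I\{|z|\le t\}-\int_{-t}^t\frac{\sin K(z-s)}{\pi(z-s)}\,ds.$$

*Then $|\psi_t|\le3$ and $|\mathbb I\{|z|\le t\}-\psi_t(z)|\le Kt$. Moreover, for $v\sim\mathcal N(0,I_d)$,*

$$\big\|\mathbb E\,\psi_t(Xv)\psi_t(Xv)^\top\big\|\le3t.$$

Let $N=\lceil\log_2(K\sqrt n)\rceil$ and $t_l=2^{-l}\tau$ for $0\le l\le N$. Then $N+1\le C\log(n/\lambda_0)$ and $nK^2t_N^2\le\tau^2\le\tau$. Define

$$M_r=\sum_{l=0}^N\psi_{t_l}(Xw_r(0))\,\psi_{t_l}(Xw_r(0))^\top.$$

These matrices are independent and positive semidefinite. By Lemma 3, $\|M_r\|\le9n(N+1)$ and $\|\mathbb EM_r\|\le6\tau$. By (9), with probability at least $1-\delta$,

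$$\Big\|\frac1m\sum_rM_r\Big\|\le12\tau+\frac{9n(N+1)}m\log\frac n\delta.\tag{10}$$

The rest of the argument is deterministic. Take any $w$ and any unit vector $\beta\in\mathbb R^n$. Put $b_i=|\beta_i|$ and $\rho_r=\|w_r-w_r(0)\|$. The activation of neuron $r$ on $x_i$ can change only if $|w_r(0)^\top x_i|\le\rho_r$. Since the inputs have unit norm,

$$\|(J(w)-J(0))^\top\beta\|^2\le\frac1m\sum_rT_r^2,\qquad T_r=\sum_ib_i\,\mathbb I\{|w_r(0)^\top x_i|\le\rho_r\}.$$

If $\rho_r>\tau$, then $T_r^2\le n\le n\rho_r^2/\tau^2$.

If $\rho_r\le\tau$, let $t$ be the smallest $t_l$ with $t_l\ge\rho_r$. Then $t\le\max(2\rho_r,t_N)$. Lemma 3 gives $0\le T_r\le b^\top\psi_t(Xw_r(0))+\sqrt n\,Kt$, and so

$$T_r^2\le2\,b^\top M_rb+8nK^2\rho_r^2+2\tau.$$

Summing both cases over $r$, and using $\|b\|=1$, we obtain

$$\|J(w)-J(0)\|^2\le2\Big\|\frac1m\sum_rM_r\Big\|+2\tau+\frac nm\big(\tau^{-2}+8K^2\big)\|w-w(0)\|^2.$$

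Together with (10), this proves Lemma 1. ∎

**Proof of Lemma 2.** Let $j\ne l$, let $\vartheta$ be the angle between $x_j$ and $x_l$, and let $h=\|x_j-x_l\|\le2$. Then $\vartheta\le\pi h/2$. Testing $G^\infty$ on the difference of two coordinate vectors gives

$$\lambda_0\le\frac12-G^\infty_{jl}=\frac{1-\cos\vartheta}2+\frac{\vartheta\cos\vartheta}{2\pi}\le\frac{h^2}4+\frac h4\le h.$$

So distinct inputs are at distance at least $\lambda_0$. If $s_{ij}<\lambda_0/4$, then $x_j$ lies within $\sqrt2\,s_{ij}<\lambda_0/2$ of $x_i$ or of $-x_i$. Each of these two open balls contains at most one input. ∎

**Proof of Lemma 3.** The integrand is at most $K/\pi$ in absolute value. The integral of $\sin x/(\pi x)$ over any interval is at most $2$ in absolute value. These facts give the two pointwise bounds.

The Fourier transform of $\psi_t$ is

$$\widehat\psi_t(\alpha)=\frac{2\sin(t\alpha)}\alpha\,\mathbb I\{|\alpha|>K\}.$$

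Hence $|\widehat\psi_t|\le2t$, and Plancherel's theorem gives $\int\psi_t^2\le2t$. The normal density is less than $1/2$, so $\mathbb E\psi_t(v^\top x_i)^2\le t$. By Cauchy–Schwarz, every entry of the matrix in the lemma is at most $t$ in absolute value.

Now suppose that $s=s_{ij}\ge\lambda_0/4$, and put $c=x_i^\top x_j$. The pair $(v^\top x_i,v^\top x_j)$ has a square-integrable density whose Fourier transform is $\exp\big(-s^2\alpha^2/2-(\alpha'+c\alpha)^2/2\big)$. Plancherel's theorem in $\mathbb R^2$ gives

$$
\begin{aligned}
\big|\mathbb E\,\psi_t(v^\top x_i)\psi_t(v^\top x_j)\big|
&\le\frac{(2t)^2}{(2\pi)^2}\int_{|\alpha|>K}\int_{\mathbb R}e^{-s^2\alpha^2/2-(\alpha'+c\alpha)^2/2}\,d\alpha'\,d\alpha\\
&\le\frac{2t^2}{\pi s}\,e^{-s^2K^2/2}\le\frac tn.
\end{aligned}
$$

The last step uses $t\le s$ and $s^2K^2/2\ge\log(2n)$. By Lemma 2, the absolute values in each row sum to at most $2t+t$. This bounds the spectral norm of the symmetric matrix. ∎

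### B.3 Proof of Corollary 1

We use the path-length argument of Oymak and Soltanolkotabi [2020] and prove (6) by induction. Write $J=J(k)$, $e=e(k)$ and $\sigma=5\sigma_0/6$. All Jacobians have norm at most $\sqrt n$. The step therefore has length at most $\|e\|/(2\sqrt n)\le3\|e\|/\sigma_0$, and the next iterate lies in $\mathcal B$.

Since $\gamma\le1/4$, the matrix in (4) satisfies $\|\bar J-J\|\le\sigma/4$. Also $\|J^\top e\|\ge\sigma\|e\|$, so $e^\top\bar JJ^\top e\ge\frac34\|J^\top e\|^2$. Hence

$$\|e(k+1)\|^2\le\|e\|^2-\left(\tfrac32\eta-n\eta^2\right)\|J^\top e\|^2\le\|e\|^2-\eta\|J^\top e\|^2.$$

This gives the stated rate, since $\sigma^2\ge\lambda_0/3$. It also gives $\|e\|-\|e(k+1)\|\ge\frac\sigma2\,\eta\|J^\top e\|$, which implies (7) and completes the induction. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

It suffices to prove the theorem with $3\zeta$ in place of $\zeta$. Fix an even $d\ge60/\epsilon$, and put

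$$p=m^{-1/2},\qquad\omega=p^{-1/(d-1)}.$$

Then $\omega\to\infty$ and $\omega\le n^{1/(d-1)}$. For $v\in\mathbb R^d$, let $\xi(v)\in\mathbb R^{d-1}$ consist of all its coordinates except the first, $v^{(1)}$. The double cone $\{\|\xi(v)\|\le\|v\|/\omega\}$ has Gaussian measure at most $Cp$.

In this appendix, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $\epsilon$ and $\zeta$. Limits are taken as $n\to\infty$, uniformly over the allowed $m$. We abbreviate $w_r(0)$ to $w_r$ and $J(0)$ to $J$.

The first lemma supplies the dataset.

**Lemma 4.** *For large $n$ there are unit vectors $x_1,\dots,x_n$, a vector $\beta\in\mathbb R^n$, and a function $F:\mathbb R^d\to\mathbb R$, positively homogeneous of degree one and smooth away from $0$, with the following properties.*

*(a) $F$ is supported in $\{\|\xi(v)\|\le\|v\|/(2\omega)\}$. It satisfies $|F(v)|\le C\|v\|/\omega$ and $\|\nabla F\|\le C$.*

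*(b) The numbers $\bar y_i=\sqrt m\;\mathbb E_{v\sim\mathcal N(0,I)}\big[x_i^\top\nabla F(v)\,\mathbb I\{v^\top x_i\ge0\}\big]$ satisfy $|\bar y_i|\le C$ and $\|\bar y\|\asymp\sqrt n$.*

*(c) $\|\beta\|\asymp n^{-1/2}$ and $\beta^\top\bar y\ge(1-2\zeta)\|\beta\|\|\bar y\|$.*

*(d) For all $v\ne0$, $\big\|\sum_i\beta_ix_i\mathbb I\{v^\top x_i\ge0\}-\nabla F(v)\big\|\le C/\sqrt n$.*

*(e) No two inputs are parallel, and $\lambda_0\ge n^{-\epsilon/2}$.*

Take the labels $y=A\bar y$, where $A$ is a constant to be chosen last. Terms written $O_{\mathbb P}$ or $o_{\mathbb P}$ may depend on $A$, but $c$ and $C$ do not. By (8) and (e), $\lambda_{\min}(G(0))\ge\lambda_0/2$ with probability tending to one.

Let $J^\dagger$ be the pseudoinverse of $J$, and let $P=J^\dagger J$. Since $u(0)=Jw(0)$, the first step can be written as

$$w(1)=w(0)+\eta\,(V+Z-U),$$

where

$$V_r=Aa_r\nabla F(w_r),\qquad Z=J^\dagger y-V,\qquad U=Pw(0).$$

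The second lemma bounds $Z$ and $U$.

**Lemma 5.** *We have $\|Z\|^2=O_{\mathbb P}(n^{-\epsilon/2}\sqrt m)$, $\ \mathbb E\|U\|^2\le dn$, and $\max_r\|U_r\|=O_{\mathbb P}(n^{-\epsilon/4}\log n)$.*

We measure progress in the direction $\beta$. By (d), the function $H(v)=\sum_i\beta_i\phi(v^\top x_i)-F(v)$ is $C/\sqrt n$-Lipschitz. Since $\beta^\top u(w)=m^{-1/2}\sum_ra_r(F+H)(w_r)$, Cauchy–Schwarz gives

$$|\beta^\top(u(1)-u(0))|\le\frac C{\sqrt n}\|V+Z-U\|+\frac1{\sqrt m}\sum_r|F(w_r(1))-F(w_r)|.\tag{11}$$

We show that the last term is $o_{\mathbb P}(1)$, uniformly in $\eta\in(0,1]$. Let $\mathcal K=\{r:\|\xi(w_r)\|\le\|w_r\|/\omega\}$.

**Neurons in $\mathcal K$.** Both $|\mathcal K|$ and $\sum_{r\in\mathcal K}\|w_r\|$ have expectation at most $Cpm=C\sqrt m$. We also have $\|V_r\|\le CA$ and $\sum_{r\in\mathcal K}\|Z_r\|\le|\mathcal K|^{1/2}\|Z\|$. By (a) and Lemma 5, these neurons contribute at most

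$$\frac C{\omega\sqrt m}\sum_{r\in\mathcal K}\big(2\|w_r\|+\|V_r\|+\|Z_r\|+\|U_r\|\big)=O_{\mathbb P}(1/\omega).$$

**Neurons outside $\mathcal K$.** Here $F(w_r)=0$ and $V_r=0$. The function $v\mapsto\|\xi(v)\|-\|v\|/(2\omega)$ is 2-Lipschitz, so $w_r$ is at distance at least $\|w_r\|/(4\omega)$ from the support of $F$.

Put $h=n^{-\epsilon/10}$. With probability tending to one, $\min_r\|w_r\|\ge m^{-2/d}$ by a union bound, and $\max_r\|U_r\|\le h$ by Lemma 5. Since $4/d+1/(d-1)<\epsilon/10$, the distance to the support then exceeds $2h$ for large $n$. Thus $F(w_r(1))\ne0$ forces $\|Z_r\|\ge h$, in which case

$$|F(w_r(1))|\le C\|Z_r\|\le C\|Z_r\|^2/h.$$

These neurons contribute at most $C\|Z\|^2/(h\sqrt m)=o_{\mathbb P}(1)$.

**Conclusion.** We have $\|V\|^2+\|Z\|^2=O_{\mathbb P}(\sqrt m)=o_{\mathbb P}(n)$. By Markov's inequality, $\|U\|^2\le dn/\zeta$ and $\|u(0)\|^2\le n/\zeta$, except with probability $2\zeta$. So for large $n$, with probability at least $1-3\zeta$, inequality (11) gives $|\beta^\top u(1)|\le C$ for all $\eta\in(0,1]$. By (c),

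$$\|e(1)\|\ge\frac{\beta^\top(y-u(1))}{\|\beta\|}\ge(1-2\zeta)\|y\|-C\sqrt n,\qquad\|e(0)\|\le\|y\|+C\sqrt n.$$

Finally, $\|y\|\ge cA\sqrt n$. Choosing $A$ large, and then $n_0$ large, gives $\|e(1)\|\ge(1-3\zeta)\|e(0)\|$. The labels are bounded by $Y=CA$. ∎

### C.2 Technical Proofs for the Lower Bound

**Proof of Lemma 4.** Let $\mu$ be the uniform probability measure on the sphere $\mathbb S^{d-1}$, and $\Delta_{\mathbb S}$ the Laplace–Beltrami operator. Inner products and norms of functions refer to $L^2(\mu)$.

*Step 1: inverting the ReLU transform.* Define

$$\mathcal Tf(x)=\int f(v)\,\phi(v^\top x)\,d\mu(v).$$

This operator is self-adjoint and commutes with $\Delta_{\mathbb S}$. On even functions it is half the cosine transform. Its eigenvalue on spherical harmonics of even degree $k$ is

$$c_d\,(-1)^{k/2}\,\frac{\Gamma((k-1)/2)}{\Gamma((k+d+1)/2)},\qquad c_d\ne0$$

[Rubin, 1998]. As $d$ is even, the inverse square of this eigenvalue is a positive constant times

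$$\prod_{j=0}^{d/2}(k-1+2j)^2=\prod_{j=0}^{d/2}\big[k(k+d-2)+(2j-1)(d-1-2j)\big].$$

The eigenvalue of $-\Delta_{\mathbb S}$ in degree $k$ is $k(k+d-2)$. Hence $Q\mathcal T^2=I$ on smooth even functions, where

$$Q=c_d'\prod_{j=0}^{d/2}\big[-\Delta_{\mathbb S}+(2j-1)(d-1-2j)\big],\qquad c_d'>0.$$

This is a polynomial of degree $D=d/2+1$ in $-\Delta_{\mathbb S}$. Its factor with $j=0$ annihilates linear functions. We also put $L=I-\Delta_{\mathbb S}$.

*Step 2: a localized oscillating function.* Let $\chi\ne0$ be a smooth even function on $\mathbb R^{d-1}$, supported in the ball of radius $1/2$. Put $b_0(\xi)=\chi(\xi)\cos(M\xi_1)$ and $I_j=\int b_0\,(-\Delta)^jb_0$, where $\Delta$ is the Euclidean Laplacian. As $M\to\infty$, we have $I_j\sim\frac12M^{2j}\int\chi^2$. Fix $M$ so large that

$$I_{2D+1}>(1-\zeta)\sqrt{I_{D+2}\,I_{3D}}.$$

Define smooth even functions on the sphere by

$$b(v)=\omega^{-2D-1}b_0(\omega\,\xi(v)),\qquad f=Qb,\qquad q=Q\mathcal Tf,\qquad g=\mathcal TLf.$$

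Let $F(v)=\|v\|f(v/\|v\|)$. In the coordinates $\omega\xi$ near either pole, $\omega^{-2}\Delta_{\mathbb S}$ tends to $\Delta$, with smooth convergence of the coefficients on bounded sets. This gives $|f|\le C/\omega$ and $\|\nabla_{\mathbb S}f\|\le C$, which proves (a). It also gives $|Qf|\le C\omega^{d+1}$. The support of $f$ has measure at most $Cp$, so $|q|=|\mathcal TQf|\le C\omega^2$.

The same rescaling shows that, for a polynomial $R$ of degree $j$ with leading coefficient $\varrho$,

$$\langle b,R(-\Delta_{\mathbb S})b\rangle=\big(c_d''\,\varrho\,I_j+o(1)\big)\,\omega^{2j-4D-2}\,p,$$

where $c_d''>0$ depends only on $d$. Using $Q\mathcal T^2=I$, we obtain

$$
\begin{aligned}
\|q\|^2&=\langle b,Q^3b\rangle\asymp\omega,\\
\|g\|^2&=\langle b,L^2Qb\rangle\asymp p^2/\omega,\\
\langle q,g\rangle&=\langle b,LQ^2b\rangle\asymp p.
\end{aligned}\tag{12}
$$

The ratio $\langle q,g\rangle/(\|q\|\|g\|)$ tends to $I_{2D+1}/\sqrt{I_{D+2}I_{3D}}$. Thus, for large $n$,

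$$\langle q,g\rangle\ge(1-\zeta)\|q\|\|g\|.\tag{13}$$

Since $\mathcal Tq=f$, we have $F(v)=\int q(x)\phi(v^\top x)\,d\mu(x)$. Differentiating at $v\ne0$ gives

$$\nabla F(v)=\int q(x)\,x\,\mathbb I\{v^\top x\ge0\}\,d\mu(x).\tag{14}$$

On the sphere, $\nabla F(v)=f(v)v+\nabla_{\mathbb S}f(v)$, and the gradient of $v\mapsto\phi(v^\top x)$ decomposes in the same way. Integrating by parts in the definition of $g$ therefore gives

$$g(x)=\int x^\top\nabla F(v)\,\mathbb I\{v^\top x\ge0\}\,d\mu(v).\tag{15}$$

In particular, $|g|\le Cp$.

Finally, $q$ vanishes outside the band $S=\{x\in\mathbb S^{d-1}:|x^{(1)}|\le1/\omega\}$. Indeed, for $x\notin S$ and $v$ in the support of $f$, the sign of $v^\top x$ is that of $v^{(1)}x^{(1)}$. So $\mathcal Tf$ is linear on each of the two caps outside $S$, and $Q$ annihilates it there.

*Step 3: sampling the inputs.* Let $s=\mu(S)\asymp1/\omega$. Draw $x_1,\dots,x_n$ independently and uniformly from $S$, and put $\beta_i=s\,q(x_i)/n$. By (15), $\bar y_i=g(x_i)/p$, so $|\bar y_i|\le C$.

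The quantities $n\|\beta\|^2$, $\beta^\top\bar y$ and $\|\bar y\|^2/n$ are averages of independent terms bounded by $C\omega^2=o(\sqrt n)$. By Chebyshev's inequality, they are within $o(1)$ of their means with probability tending to one. The means satisfy

$$\mathbb E\,n\|\beta\|^2=s\|q\|^2,\qquad\mathbb E\,\beta^\top\bar y=\frac{\langle q,g\rangle}p,\qquad\mathbb E\,\frac{\|\bar y\|^2}n\le\frac{\|g\|^2}{sp^2}.$$

By (12), all three right-hand sides are $\asymp1$. Now (13) gives (c), and $\|\bar y\|\ge\beta^\top\bar y/\|\beta\|$ completes (b).

For (d) we use a standard maximal inequality. For a VC-subgraph class with envelope $\bar f$, the expected supremum of the difference between empirical and true means is at most $C'(\mathbb E\bar f^2/n)^{1/2}$, where $C'$ depends only on the VC index [van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1]. Apply this to each coordinate of $x\mapsto s\,q(x)\,x\,\mathbb I\{v^\top x\ge0\}$, indexed by $v\ne0$. Each class consists of a fixed function times indicators of halfspaces, so its index is bounded in terms of $d$. The envelope $s|q|$ has second moment $s\|q\|^2\le C$, and the mean is given by (14). By Markov's inequality, (d) holds with probability at least $1/2$.

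For (e), put $t=n^{-4/(d-1)}$. The probability that some pair $i\ne j$ has $s_{ij}<t$ is at most $Cn^2t^{d-1}/s\to0$. With $z=x_i^\top x_j$, the Taylor series of the arcsine gives

$$G^\infty_{ij}=\frac z4+\frac{z\arcsin z}{2\pi}=\frac z4+\sum_{l\ge1}\alpha_lz^{2l},\qquad\alpha_l\ge c\,l^{-3/2}.$$

Every entrywise power of $XX^\top$ is positive semidefinite. For $l=\lceil t^{-2}\log(2n)\rceil$, the power $2l$ has unit diagonal and off-diagonal entries at most $e^{-lt^2}\le1/(2n)$. Its smallest eigenvalue is therefore at least $1/2$. For large $n$, this gives

$$\lambda_0\ge\alpha_l/2\ge n^{-13/(d-1)}\ge n^{-\epsilon/2}.$$

All the properties hold together with positive probability, so a suitable dataset exists. ∎

**Proof of Lemma 5.** We work on the event $\lambda_{\min}(G(0))\ge\lambda_0/2$, except when taking expectations. Write

$$Z=J^\dagger(y-JV)-(I-P)V.$$

For the first term,

$$(JV)_i=\frac A{\sqrt m}\sum_rx_i^\top\nabla F(w_r)\,\mathbb I\{w_r^\top x_i\ge0\}.$$

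By Lemma 4(a) and (b), this has mean $y_i$ and variance at most $CA^2p$. Hence $\|J^\dagger(y-JV)\|^2=O_{\mathbb P}\big(n/(\lambda_0\sqrt m)\big)$.

For the second term, the vector $A\sqrt m\,J^\top\beta$ lies in the range of $P$. By Lemma 4(d), each of its blocks is within $CA/\sqrt n$ of $V_r$. Hence $\|(I-P)V\|^2\le CA^2m/n$. Combining the two bounds,

$$\frac{\|Z\|^2}{\sqrt m}=O_{\mathbb P}\left(\frac n{\lambda_0m}+\frac{\sqrt m}n\right)=O_{\mathbb P}(n^{-\epsilon/2}).$$

We turn to $U$. The $d\times d$ blocks of $P$ have the form $P_{rr'}=a_ra_{r'}\bar P_{rr'}$, where $\bar P$ is the projection obtained when all output signs are $+1$. It has rank at most $n$ and depends only on the directions of the $w_r$. These directions are independent of the norms and of the signs. Averaging first over the signs gives

$$\mathbb E\|U\|^2=\mathbb E\sum_rw_r^\top\bar P_{rr}w_r\le d\;\mathbb E\operatorname{tr}\bar P\le dn.$$

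Given $w(0)$, each coordinate of $a_rU_r=\sum_{r'}a_{r'}\bar P_{rr'}w_{r'}$ is a Rademacher sum. Its variance is at most

$$\max_{r'}\|w_{r'}\|^2\sum_{r'}\|\bar P_{rr'}\|_F^2=\max_{r'}\|w_{r'}\|^2\,\operatorname{tr}\bar P_{rr}.$$

The column block of $J$ belonging to neuron $r$ has squared Frobenius norm at most $n/m$. Therefore $\operatorname{tr}\bar P_{rr}\le2n/(\lambda_0m)\le2n^{-\epsilon/2}$. Also $\max_r\|w_r\|^2=O_{\mathbb P}(\log n)$. Hoeffding's inequality and a union bound over the $md$ coordinates give $\max_r\|U_r\|=O_{\mathbb P}(n^{-\epsilon/4}\log n)$. ∎
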